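# How Few Queries Does Labeling Take? Sharp Rates for $k$-ary Queries on Arbitrary and Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset with $N$ classes is to be labeled by an oracle that partitions $k$ samples at a time. The batch algorithm of Lahouti, Kostina and Hassibi uses about $2N/(k(k-1))$ queries per sample on average when the classes are equally likely and $N\gg k$. We give one deterministic algorithm, which knows neither $N$ nor the class distribution, and compare it with all adaptive schemes. For every $k\ge N$ its worst-case rate is $k^{N-1}/(k-1)^N$, and we prove that this is exactly optimal among deterministic schemes. For $k<N$ its worst-case rate is within $0.72/(k-1)$ of the optimum. On independent labels, its average rate is within a factor $1.65$ of the optimum for every distribution and every $k$. For equally likely classes the factor is at most $12/11$, and for $k=o(N)$ we determine two terms of the optimal rate, which is $\frac{3N+4k-5}{3k(k-1)}+o(1/k)$.

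**Index Terms.** Labeling datasets, clustering, entity resolution, query complexity, Kempe chains.

## 1 Introduction

An annotator can often tell which of a few samples belong together without being able to name their classes. Entity resolution is a typical case: the classes are the people or places behind a collection of records, and no list of them is available in advance. The cost of labeling is then governed by the number of comparison queries per sample, called the query rate.

A $k$-ary incidence coding ($k$IC) query [2] shows $k$ samples to an oracle, which returns their partition into classes. Lahouti, Kostina and Hassibi [1] analyze a batch algorithm that repeatedly queries random groups and keeps one sample from each matched set. For $N$ equally likely classes, their Theorem 2 and Corollary 3 give the average rate

$$B_k(N)=\frac{1}{k-N\left(1-(1-1/N)^k\right)},\tag{1}$$

which is about $2N/(k(k-1))$ for $N\gg k$. They also give a triplet scheme whose rate is numerically about $0.2N$. They prove no lower bound for general schemes.

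For pairwise queries the worst case is understood exactly. Liu and Mukherjee [4] show that $L$ samples from $N$ classes, with $N$ unknown, require $NL-\binom{N+1}{2}$ queries, matching an algorithm of Reyzin and Srivastava [3]. For larger queries, Black, Mazumdar and Saha [5] determine the worst-case rate up to constant factors, as $\Theta(N/k^2+1/k)$. Their paper and [6] also study the number of rounds. Lutz, de Panafieu, Scott and Stein [7] study pairwise queries on random data. They characterize the optimal algorithms for a uniformly random partition by a chordality condition, and conjecture an optimal algorithm for independent labels.

In this work, we change how the batch algorithm regroups the samples that survive a query, and we prove lower bounds for all adaptive schemes. There are three results.

1. *Arbitrary data.* We find the exact deterministic worst-case rate for all $k\ge N$. It is at most the average rate (1), and strictly smaller when $1<N<k$. For $k<N$ we find it within an additive $(e-2)/(k-1)$.
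2. *Any class distribution.* For all $k$, we give an explicit expression for the optimal average rate that is accurate within a factor $8/(8-\pi)<1.65$.
3. *Equally likely classes.* For all $N$ and $k$ the factor improves to $12/11$. For $k=o(N)$ we obtain both the leading term, which is half of that in (1), and the second term.

Several ideas come from earlier work. Querying disjoint groups and keeping one sample per matched set is from [1]. Our regrouping rule is in the spirit of the chordal algorithms of [7]. Our adversary extends that of [4], whose analysis rests on the count of two-colored components (Kempe chains) due to Truszczyński and to Xu [10]. The new step there is a weighted count of components over all sets of colors. For nonuniform distributions we use the move-to-front inequality of Chung, Hajela and Seymour [9].

Section 2 sets up the problem and Section 3 describes the algorithm. Sections 4 and 5 treat arbitrary and random datasets. Section 6 compares the rates and Section 7 concludes. The proofs are in the appendices.

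## 2 Preliminaries

### 2.1 Data Set

There are $L$ samples with hidden labels in $[N]=\{1,\dots,N\}$. In an *arbitrary* dataset the labels are unrestricted. In a *random* dataset they are independent with distribution $\mathbf p$, where $p_1\ge\dots\ge p_N>0$. The uniform distribution is written $\mathbf p^u$. Put

$$G=\sum_{i<j}\min(p_i,p_j)=\sum_j (j-1)p_j,\qquad M=\sum_{i<j}\frac{2p_ip_j}{p_i+p_j}.$$

Thus $G$ is the mean number of wrong guesses when a label is guessed in the best order [8]. For $\mathbf p^u$ we have $G=M=(N-1)/2$.

### 2.2 Query Scheme

A query is a list of at most $k\ge2$ samples. The response partitions it into *blocks* of samples with equal labels. We number the blocks in order of first appearance, and call the first sample of a block its *leader*. For a response with block sizes $n_1,\dots,n_d$, define

$$m=\sum_{u}(n_u-1),\qquad h=\sum_{u<v}\frac{2n_un_v}{n_u+n_v}.$$

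A scheme chooses queries adaptively and outputs the partition of the dataset. It may be tuned to $N$ and $\mathbf p$, but **it must be correct on every dataset, whatever the number of classes**. The batch algorithm of [1] likewise settles a sample only through a match.

It follows that, when a scheme stops, each class is connected by observed matches. Otherwise one connected piece could be moved to a new class without changing any response. Summing over the queries $Q$ therefore gives

$$\sum_Q m\ \ge\ L-N.\tag{2}$$

### 2.3 Query Efficiency

Let $T$ be the number of queries. Repeating a query is useless, so we may assume that $T$ is bounded for each $L$. As in [1], rates refer to $L\to\infty$ with $N$ and $k$ fixed.

The *worst-case rate* of a scheme is $\limsup_L\max T/L$, the maximum being over datasets with at most $N$ classes. Its infimum over deterministic schemes is $W_k^*(N)$. The *average rate* is $\limsup_L\mathbb E[T]/L$. Its infimum over all schemes, including randomized ones, is $R_k^*(\mathbf p)$.

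## 3 Query Scheme with Deferred Batches

Suppose that a query shows a labeled sample and two others, $x$ and $y$, to be pairwise different. If $y$ waits until $x$ has been labeled, two classes are ruled out for $y$ instead of one. Algorithm 1 makes each leader wait for the earlier leaders of its query. It then batches that leader only with samples for which the same classes are ruled out.

> **Algorithm 1: Label$(X)$**, first called on the whole dataset.
>
> 1. Call the first sample of the list $X$ the *anchor*. Cut the rest into consecutive groups of $k-1$, leaving at most $k-2$ samples over. Label the anchor and the leftover samples by pairwise comparison with one representative of each class found so far, opening a new class if there is no match.
> 2. In one batch, query each group with the anchor placed in front of it. The first block of each response is now labeled.
> 3. For $j=2,\dots,k$ in turn, consider the responses with at least $j$ blocks. Sort them by the set $F$ of classes of their first $j-1$ blocks. For each $F$ that occurs, call Label on the list of their $j$th leaders. Give each $j$th block the label of its leader.

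The output is always correct, since each sample is linked by matches to a representative and the representatives have been compared with one another.

Consider a sequence of $k$ labels from a nonempty set $A\subseteq[N]$, forming $d$ blocks. Let $A_j$ be $A$ with the labels of the first $j-1$ blocks removed. For a function $U\ge0$ on nonempty sets of classes, put

$$\Lambda_U=kU(A)-\sum_{j=1}^dU(A_j).$$

Write $\mathbb E_A$ for expectation when the $k$ labels are drawn independently from $\mathbf p$ conditioned on $A$. Let $R_k(\mathbf p)$ be the average rate of Algorithm 1.

**Lemma 1.** *Algorithm 1 has the following properties.*

*(a) If $\Lambda_U\ge1$ for every $A$ and every sequence, then $T\le U([N])L+kN^{N+1}$ on every dataset.*

*(b) If $\mathbb E_A\Lambda_U\ge1$ for every $A$, then the same bound holds for $\mathbb E[T]$ on a random dataset.*

*(c) If $\alpha,\beta\ge0$ and $\mathbb E_A[\alpha m+\beta h]\ge1$ for every $A$, then $R_k(\mathbf p)\le\alpha+\beta M$.*

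*Proof.* See Appendix A. ∎

## 4 Query Rate on Arbitrary Datasets

Define

$$w_k(N)=\begin{cases}\dfrac{k^{N-1}}{(k-1)^N},&N\le k,\\[3mm] \dfrac{k^{k-1}}{(k-1)^k}+\dfrac{2(N-k)}{k(k-1)},&N>k.\end{cases}$$

**Theorem 1.** *Let $k\ge2$, $N\ge1$ and $L\ge k$.*

*(a) Algorithm 1 labels every dataset with at most $N$ classes using at most $w_k(N)L+kN^{N+1}$ queries.*

*(b) If $N\le k$, every deterministic scheme uses at least $w_k(N)(L-N)$ queries on some such dataset. Hence*

$$W_k^*(N)=\frac{k^{N-1}}{(k-1)^N}\qquad\text{queries/sample}.$$

*(c) If $N>k$, then*

$$\frac{2N}{k(k-1)}\le W_k^*(N)\le w_k(N)<\frac{2N}{k(k-1)}+\frac{e-2}{k-1}.$$

*Proof.* See Appendix B, which also proves the next corollary. ∎

The lower bound in (c) is what [4] gives when a query is counted as $\binom k2$ comparisons. Part (b) shows that this count is not tight in general. At $N=k$ it gives $2/(k-1)$, whereas the true rate is asymptotic to $e/k$.

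**Corollary 1.** *For $N\le k$ we have $W_k^*(N)\le B_k(N)$, with strict inequality when $1<N<k$.*

So for $N\le k$ the rate (1) can be met or beaten with no assumption on the data and no randomization. For $k=o(N)$, part (c) says the same of its leading term, and shows that this term is the best possible deterministic guarantee.

## 5 Query Rate on Random Datasets

### 5.1 General Class Distributions

The lower bounds in this section start from a count of mismatches.

**Lemma 2.** *On a random dataset, every scheme satisfies $\mathbb E\sum_Q h\ge GL-\binom N2$.*

**Theorem 2.** *For every $k\ge2$ and every distribution $\mathbf p$,*

$$\frac{2G+k}{k(k-1)}\le R_k^*(\mathbf p)\le R_k(\mathbf p)\le\frac{8}{8-\pi}\cdot\frac{2G+k}{k(k-1)}.$$

*Proof.* Both statements are proved in Appendix C. ∎

The optimal rate is therefore of order $1/k+G/k^2$, and Algorithm 1 attains this order without estimating $\mathbf p$. Take for example the Zipf law $p_i\propto i^{-s}$ discussed in [1]. There $G$ has order $N$, $N/\ln N$, $N^{2-s}$, $\ln N$ or $1$ according as $s<1$, $s=1$, $1<s<2$, $s=2$ or $s>2$.

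### 5.2 Uniform Class Distribution

**Theorem 3.** *For all $k\ge2$ and $N\ge1$,*

$$\frac{N+k-1}{k(k-1)}\le R_k^*(\mathbf p^u)\le R_k(\mathbf p^u)\le\min\left\{\frac{12}{11}\cdot\frac{N+k-1}{k(k-1)},\ \frac{3N+4k-5}{3k(k-1)}\right\}.$$

*If $N>ek$, then also*

$$R_k^*(\mathbf p^u)\ge\frac{3N+4k-5}{3k(k-1)}-\frac{2}{(k-1)\ln\frac{N}{ek}}.\tag{3}$$

*Proof.* See Appendix C. ∎

Letting $N/k\to\infty$ gives the following.

**Corollary 2.** *For $k=o(N)$, both $R_k^*(\mathbf p^u)$ and $R_k(\mathbf p^u)$ equal*

$$\frac{N}{k(k-1)}+\frac{4k-5}{3k(k-1)}+o\!\left(\frac1k\right).$$

*In particular, the optimal rate with triplet queries is $N/6+7/18+o(1)$.*

## 6 Performance Evaluation

Table 1 evaluates the bounds. Algorithm 1 achieves the upper end of every interval, or better.

| $(N,k)$ | Batch algorithm of [1], average | Optimal worst-case rate | Optimal average rate |
|---|---|---|---|
| $(3,4)$ | 0.628 | $16/27\approx0.593$ | 0.500 to 0.546 |
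| $(6,7)$ | 0.374 | $7^5/6^6\approx0.360$ | 0.285 to 0.312 |
| $(30,3)$ | 10.11 | 10 to 10.13 | 5.33 to 5.39 |
| $(100,5)$ | 10.10 | 10 to 10.12 | 5.20 to 5.25 |

*Table 1. Queries per sample. Averages are for equally likely classes.*

For triplets and large $N$, the coefficient $1/6$ improves on $1/3$ for the batch algorithm of [1]. It also improves on the value of about $0.2$ reported for the greedy algorithm of [1], whose analysis assumes that $N$ is known.

These are comparisons of rates. The additive term in Lemma 1 does not depend on $L$, but it is very large when $N$ is large, and we make no claim about datasets of moderate size.

## 7 Concluding Remarks

Deferring a sample until its earlier partners are labeled gives a single scheme with strong guarantees in both models. Its worst-case rate is exactly optimal for $k\ge N$ and asymptotically optimal for $k=o(N)$. Its average rate is within a factor $1.65$ of the optimum for every distribution, and is optimal to two terms for equally likely classes when $k=o(N)$.

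Three questions are left open: (1) the exact worst-case rate for $3\le k<N$; (2) the exact leading constant of the average rate when $k$ is proportional to $N$, or when $k\ge3$ and the distribution is far from uniform; (3) whether the same rates can be reached with an additive term polynomial in $N$.

## Appendix A: Proof of Lemma 1

**The cost of Step 1.** A call is identified by the sequence $F_1,\dots,F_r$ of sets that led to it. These sets are nonempty and disjoint, and the samples of the call avoid all of them, so $r\le N-1$. The sequence is thus encoded by a map $[N]\to\{0,\dots,N-1\}$, and there are at most $N^N$ calls. Each spends at most $kN$ queries in Step 1, for a total of at most $kN^{N+1}$.

**(a)** We show by induction on $|A|$ that a call on $n$ samples with labels in $A$ makes at most $nU(A)$ queries in Step 2, counting its descendants. For $j\ge2$, the $j$th leader of a response goes to a call whose labels lie in the proper subset $A_j=A\setminus F$. By induction, each group accounts for at most

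$$1+\sum_{j=2}^dU(A_j)=1+(k-1)U(A)-\Lambda_U\le(k-1)U(A)$$

queries. There are at most $n/(k-1)$ groups, which proves the claim.

**(b)** Suppose that the labels in the list are independent, with law $\mathbf p$ conditioned on $A$. Given the label of the anchor, the groups are independent. Fix $F$ and let $j=|F|+1$. A group contributes to the call for $F$ when its first $j-1$ blocks have the classes in $F$ and some sample lies outside $F$. Its $j$th leader is the first such sample, so its conditional law is $\mathbf p$ conditioned on $A\setminus F$.

Hence, given its length, the list passed to that call is again independent with this law. The Step 2 cost of a call and its descendants depends only on the labels in its list. The induction in (a) therefore holds in expectation.

**(c)** Let $p(A)=\sum_{i\in A}p_i$ and

$$M(A)=\frac1{p(A)}\sum_{\substack{i<j\\ i,j\in A}}\frac{2p_ip_j}{p_i+p_j}.$$

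Draw a target label and an infinite sequence of labels independently from $\mathbf p$ conditioned on $A$. Class $j$ appears before class $i$ with probability $p_j/(p_i+p_j)$. So $M(A)$ is the mean number of classes that appear in the sequence before the class of the target.

Take the $t$th of the $k$ labels as the target. As the sequence, take the first $t-1$ labels followed by fresh draws. If the target is in block $j$ and is not its leader, the count is $j-1$. If it is the leader, then given this event and the first $t-1$ labels, its law is $\mathbf p$ conditioned on $A_j$. The mean count is then $j-1+M(A_j)$. Summing over $t$ gives

$$kM(A)=\mathbb E_A\sum_j(j-1)n_j+\mathbb E_A\sum_jM(A_j).$$

In a uniformly random order of the samples, a block of size $a$ precedes one of size $b$ with probability $a/(a+b)$. Hence

$$\text{the average of }\textstyle\sum_j(j-1)n_j\text{ over all orders of a query is }h.\tag{4}$$

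By exchangeability, $\mathbb E_A\Lambda_M=\mathbb E_Ah$. For the constant function $1$ we have $\Lambda_1=k-d=m$. Now apply (b) with $U(A)=\alpha+\beta M(A)$. ∎

## Appendix B: Proofs of Section 4

Throughout, $\theta=1/(k-1)$ and $w=w_k$. Thus $k\theta=1+\theta$, and $w(a)=\theta(1+\theta)^{a-1}$ for $a\le k$.

### B.1 Upper Bounds

By Lemma 1(a) with $U(A)=w(|A|)$, it suffices to show that

$$(k-1)w(a)\ge1+\sum_{j=1}^{\min(a,k)-1}w(a-j).\tag{5}$$

For $a\le k$ the geometric series gives equality.

Let $r(a)=w(a)-w(k)-(a-k)/\binom k2$, which vanishes for $a\ge k$. For $a\ge k$, (5) is equivalent to $\sum_{b=a-k+1}^{a-1}r(b)\le0$. Equality at $a=k$ gives $r(1)+\dots+r(k-1)=0$. Since $r$ is convex on $\{1,\dots,k\}$ and $r(k)=0$, the positive terms of this sum come first. Every tail of the sum is therefore nonpositive.

This proves (5) and Theorem 1(a). The upper bound in (c) follows from $w(k)<e\theta$.

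### B.2 The Adversary

Adding samples to a query loses no information, so assume that every query has exactly $k$ samples. Among the responses produced by labelings into $[N]$ that agree with all earlier responses, the adversary picks one with **the most blocks** and, subject to that, **the fewest blocks of size one**. When the scheme stops, fix a labeling $c$ into $[N]$ that agrees with every response. On the dataset $c$, the scheme makes exactly these queries.

At any time, join two samples if they have already appeared in a common query. For $S\subseteq[N]$, an *$S$-component* is a connected component of the subgraph induced by the samples with labels in $S$. A *$\{u,v\}$-swap* exchanges the labels $u$ and $v$ on one $\{u,v\}$-component. Three facts follow from the definitions.

- A swap preserves agreement with all responses given so far.
- A $\{u,v\}$-swap does not change the $S$-components if $S$ contains both or neither of $u,v$.
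- If $S\subseteq S'$, each $S$-component lies inside an $S'$-component.

Let $\kappa(S)$ be the number of $S$-components under $c$, and define

$$\Phi=\sum_{\emptyset\ne S\subseteq[N]}\theta^{|S|}\kappa(S).$$

Initially $\Phi=L\theta(1+\theta)^{N-1}$. At the end each class is connected, so $\kappa(S)\le|S|$ and $\Phi\le N\theta(1+\theta)^{N-1}$. Theorem 1(b) follows once we show that, for $N\le k$, each query lowers $\Phi$ by at most $1$.

### B.3 Structure of One Response

Fix a query $Q$, and take components just before it is asked. Let $D$ be the set of labels that $c$ gives to $Q$, and let $d=|D|$. For $u\in D$, let $Q_u$ be the block with label $u$, let $n_u=|Q_u|$, and let $m_u=n_u-1$. Then $m=\sum_um_u=k-d$.

Let $\nu(S)$ be the number of $S$-components that meet $Q$. Call a set of samples *split in $S$* if it meets more than one $S$-component. Call a pair $\{u,v\}\subseteq D$ *loose* if $\nu(\{u,v,j\})=2$ for some $j\in[N]\setminus D$.

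**Lemma 3.**

*(i) If $u\in D$ and $j\in[N]\setminus D$, then $Q_u$ is not split in $\{u,j\}$.*

*(ii) If $\{u,v\}$ is loose, then neither $Q_u$ nor $Q_v$ is split in $\{u,v\}$.*

*(iii) If $\{u,v\}$ is loose and $i\in D\setminus\{u,v\}$, then $Q_i$ is not split in $\{i,u,v\}$.*

*(iv) If in (iii) also $n_u=1$, then $\nu(\{i,u,v\})+\nu(\{i,u\})\le5$.*

*Proof.* By the adversary's rule, no sequence of swaps starting from $c$ can put $d+1$ labels on $Q$.

(i) Otherwise a $\{u,j\}$-swap on a component containing only part of $Q_u$ gives $d+1$ labels.

For the other parts, let $j$ witness that $\{u,v\}$ is loose. By (i), $Q_u$ lies in one $\{u,v,j\}$-component and $Q_v$ lies in another.

(ii) Suppose that $Q_u$ is split in $\{u,v\}$. Swap on a $\{u,v\}$-component containing part of $Q_u$. This component misses $Q_v$, so all labels of $D$ still occur in $Q$. The samples of $Q$ now labeled $v$ are split in $\{u,v,j\}$, hence in $\{v,j\}$. A $\{v,j\}$-swap then gives $d+1$ labels. The case of $Q_v$ is symmetric.

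(iii) By (ii), $Q_u$ lies in a single $\{u,v\}$-component $K$, which misses $Q_v$. Swap on $K$ and call the result $c'$. Under $c'$ the labels on $Q$ are $D\setminus\{u\}$, and $Q_u\cup Q_v$ has label $v$ and is split in $\{v,j\}$.

If $Q_i$ were split in $\{i,u\}$ under $c'$, an $\{i,u\}$-swap would restore the label $u$ while keeping $i$. It would not affect the $\{v,j\}$-components, so a further swap would add $j$, giving $d+1$ labels. Therefore

$$Q_i\text{ is not split in }\{i,u\}\text{ under }c'.\tag{6}$$

In particular $Q_i$ is not split in $\{i,u,v\}$ under $c'$. These components are the same under $c$ and $c'$.

(iv) By (ii) and (iii), $\nu(\{i,u,v\})\le3$. Suppose that it equals $3$. Then the $\{i,u,v\}$-component containing $Q_i$ is disjoint from $K$, so $c=c'$ on it. By (6), $Q_i$ is not split in $\{i,u\}$ under $c$ either, and $\nu(\{i,u\})\le2$.

It remains to show that $\nu(\{i,u\})\le3$ in every case. Otherwise, since $n_u=1$, at least three $\{i,u\}$-components meet $Q_i$ and miss $Q_u$. A swap on one of them leaves $d$ blocks, and those labeled $i$ and $u$ both have size at least two. This response has fewer blocks of size one, contrary to the adversary's rule. ∎

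### B.4 Proof of the Lower Bounds in Theorem 1

Let $N\le k$. The query merges all $S$-components that meet it, so $\Phi$ drops by

$$\Delta=\sum_{S:\,S\cap D\ne\emptyset}\theta^{|S|}\big(\nu(S)-1\big).$$

For nonempty $S\subseteq D$, put $\delta(S)=\sum_{u\in S}n_u-\nu(S)\ge0$. If no block is split in $S$, then $\delta(S)\ge\sum_{u\in S}m_u$. Since $k\theta=1+\theta$,

$$\sum_{\emptyset\ne S\subseteq D}\theta^{|S|}\Big(\sum_{u\in S}n_u-1\Big)=k\theta(1+\theta)^{d-1}-(1+\theta)^d+1=1.$$

Hence $\Delta=1+X-Y$, where

$$X=\sum_{\emptyset\ne S\subseteq D}\ \sum_{\emptyset\ne J\subseteq[N]\setminus D}\theta^{|S|+|J|}\big(\nu(S\cup J)-1\big),\qquad Y=\sum_{\emptyset\ne S\subseteq D}\theta^{|S|}\delta(S).$$

If $d=1$, then $X=0$ by Lemma 3(i), and $\Delta\le1$. Let $d\ge2$ and let $f$ be the number of loose pairs. We prove that

$$X\le2mf\theta^3\le Y.\tag{7}$$

**The bound on $X$.** By Lemma 3(i), each block with label in $S$ lies in one $(S\cup J)$-component. Two blocks in different components form a loose pair. So each label of $S$ is in at least $\nu(S\cup J)-1$ loose pairs inside $S$. It follows that $\nu(S\cup J)-1$ is at most $2/|S|$ times the number of loose pairs inside $S$. Summing pair by pair gives

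$$X\le f\theta^2\big((1+\theta)^{N-d}-1\big)\sum_{t=0}^{d-2}\binom{d-2}{t}\frac{2\theta^t}{t+2}.$$

Let $\xi$ have density $2x$ on $[0,1]$, so that $\mathbb E\xi^t=2/(t+2)$ and $\mathbb Ee^\xi=2$. The last sum equals $\mathbb E(1+\theta\xi)^{d-2}$, which is at most $\mathbb Ee^{(d-2)\theta\xi}$. Since $N\le k$, we have $N-d\le m$, and

$$(1+\theta)^{N-d}-1\le e^{m\theta}-1=m\theta\sum_{t\ge0}\frac{(m\theta)^t}{t!\,(t+1)}\le m\theta\,\mathbb Ee^{m\theta\xi}.$$

Nondecreasing functions of $\xi$ are nonnegatively correlated, so

$$\mathbb Ee^{m\theta\xi}\cdot\mathbb Ee^{(d-2)\theta\xi}\le\mathbb Ee^{(k-2)\theta\xi}\le\mathbb Ee^\xi=2.$$

This proves the first half of (7).

**The bound on $Y$.** Keep only the pairs $P$ and the triples $S$ in $D$. For a triple, let $\delta^+(S)=\delta(S)+\sum_{P\subset S}\delta(P)$. Each pair lies in $d-2$ triples, and $1/\theta=(m+1)+(d-2)$. Therefore

$$\theta^{-3}Y\ge(m+1)\sum_P\delta(P)+\sum_{|S|=3}\delta^+(S).\tag{8}$$

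For a loose pair $P=\{u,v\}$, put $m_P=m_u+m_v$. Lemma 3(ii) gives $\delta(P)\ge m_P$. Set $\chi_P=2$ if $m_P=0$, and $\chi_P=1$ otherwise. We claim that every triple satisfies

$$\delta^+(S)\ge\sum_{i\in S:\ S\setminus\{i\}\text{ loose}}\chi_{S\setminus\{i\}}\,m_i.\tag{9}$$

There are three cases.

- If $S$ contains no loose pair, the right side is zero.
- If $S=\{i,u,v\}$ with $\{u,v\}$ loose and $m_u=m_v=0$, the right side is $2m_i$. Lemma 3(iv) gives $\delta(S)+\delta(\{i,u\})\ge(m_i+3)+(m_i+2)-5=2m_i$.
- Otherwise the right side is at most $\sum_{i\in S}m_i$. This is at most $\delta(S)$, because no block is split in $S$ by Lemma 3(ii) and (iii).

By (8) and (9),

$$\theta^{-3}Y\ge\sum_{P\text{ loose}}\big[(m+1)m_P+\chi_P(m-m_P)\big].$$

The bracket is $2m$ if $m_P=0$, and $m(m_P+1)\ge2m$ otherwise. This completes (7). Hence $\Delta\le1$, and Theorem 1(b) follows.

For the lower bound in (c), use the same adversary with the potential $\sum_{1\le|S|\le2}\kappa(S)$. It starts at $NL$ and ends at no more than $N^2$. By Lemma 3(i), which holds for all $N$, only subsets of $D$ contribute to its drop. The drop is thus at most

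$$(k-d)+k(d-1)-\binom d2=\sum_{t=1}^d(k-t)\le\binom k2.$$

So $T\ge N(L-N)/\binom k2$. ∎

### B.5 Proof of Corollary 1

Let $\phi(x)=1-k\int_{1-1/k}^1t^{x-1}\,dt$. For $N\le k$, direct calculation gives

$$\frac1N\left(\frac1{w(N)}-\frac1{B_k(N)}\right)=\phi(N)-\left(1-\frac1N\right)^k.$$

The function $\phi$ is concave, with $\phi(1)=0$ and $\phi(k)=(1-1/k)^k$. The function $(x-1)^{k-1}/x^k$ is strictly increasing on $[1,k]$. Hence

$$\phi(N)\ge(N-1)\frac{(k-1)^{k-1}}{k^k}\ge\frac{(N-1)^k}{N^k},$$

and the second inequality is strict for $1<N<k$. ∎

## Appendix C: Proofs of Section 5

### C.1 Proof of Lemma 2

Simulate each query by pairwise comparisons. Take its samples in an independent uniformly random order, and compare each with the leaders found so far, in order, until it matches. By (4), the mean total number of mismatches is $\mathbb E\sum_Qh$. It suffices to show, for each pair of classes $i\ne j$, that the mean number of mismatches between them is at least $L\min(p_i,p_j)-1$.

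Condition on the random choices of the scheme and the simulation, on the set $I$ of samples with labels in $\{i,j\}$, and on all labels outside $I$. Only comparisons inside $I$ now carry information. They divide $I$ into components, each with two possible labelings. Given the answers so far, the components are independent. Let $\Psi$ be the sum, over components, of the probability of the less likely labeling.

A comparison within a component leaves $\Psi$ unchanged. Consider a comparison between two components whose terms in $\Psi$ are $a\le b\le\frac12$. One answer says that both or neither have their less likely labeling. The other says that exactly one does. The mean term of the merged component is therefore

$$\min\{ab,(1-a)(1-b)\}+\min\{a(1-b),b(1-a)\}=a.$$

So $\Psi$ drops by $b$ on average. The second answer has probability $b+a(1-2b)\in[b,\frac12]$, so both answers have probability at least $b$. In particular a mismatch does.

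The mean number of mismatches inside $I$ is thus at least the mean total drop of $\Psi$. Initially $\Psi=|I|\min(p_i,p_j)/(p_i+p_j)$. At the end there are at most two components, so $\Psi\le1$. Finally, $\mathbb E|I|=L(p_i+p_j)$. ∎

### C.2 Proof of Theorem 2

**Lower bound.** We have $h\le\sum_{u<v}(n_u+n_v)/2\le k(d-1)/2$ and $m\le k-d$. So every response satisfies $h+\frac k2m\le\binom k2$. Summing over the queries and using Lemma 2 and (2) gives $\binom k2R_k^*(\mathbf p)\ge G+\frac k2$.

**Upper bound.** We need the inequality of [9] in the form

$$2M+1\le\frac\pi2(2G+1),\tag{10}$$

and include a proof. Let $g(s)=\#\{i:p_i>s\}$. Then $\int_0^\infty g^2=2G+1$, and

$$M+\frac12=\sum_{i,j}\frac{p_ip_j}{p_i+p_j}=\int_0^\infty\!\!\int_0^\infty\frac{2st}{(s+t)^3}\,g(s)g(t)\,ds\,dt.$$

Now (10) follows from $2g(s)g(t)\le g(s)^2\sqrt{s/t}+g(t)^2\sqrt{t/s}$ and $\int_0^\infty2\sqrt x\,(1+x)^{-3}dx=\pi/4$.

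Put $\gamma=2/\pi$ and $\rho=1-\frac1{4\gamma}=1-\frac\pi8$, and note that $\gamma\ge\rho$. For a query with $k$ samples, write $K=k-1$ and $x=d-1$. Since $h\ge\binom d2$ and $m=K-x$, we have $2h+m\ge x^2+K$. Hence

$$\gamma(2h+m)+Km\ge\gamma x^2-Kx+K^2+\gamma K\ge\rho K^2+\gamma K\ge\rho\,k(k-1).$$

Lemma 1(c) and (10) give

$$R_k(\mathbf p)\le\frac{\gamma(2M+1)+k-1}{\rho\,k(k-1)}\le\frac{2G+k}{\rho\,k(k-1)}.\qquad∎$$

### C.3 Upper Bounds in Theorem 3

Consider $k$ independent labels, uniform on $a$ classes. Since $M=(N-1)/2$, Lemma 1(c) reduces the two upper bounds to

$$\mathbb E\Big[h+\frac k2m\Big]\ge\frac{11}{12}\binom k2,\qquad\mathbb E\Big[h+\frac{2k-1}3m\Big]\ge\binom k2.\tag{11}$$

For $a=1$ we have $h=0$ and $m=k-1$, and both hold. Let $a\ge2$. The number $n$ of samples in two given classes is binomial with parameters $k$ and $2/a$. Given $n$, these samples are divided between the two classes by fair coin flips.

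**First inequality.** We have the identity

$$\binom k2-h-\frac k2m=\sum_{u<v}\frac{(n_u-n_v)^2}{2(n_u+n_v)},$$

where the sum is over pairs of nonempty blocks. Given $n\ge1$, two given classes contribute $\frac12-n2^{-n}$ on average. For $n=1,\dots,5$ this is $0,0,\frac18,\frac14,\frac{11}{32}$, and it is always below $\frac12$. So it is at most $\frac1{24}\binom n2$. The mean of the whole sum is therefore at most

$$\frac1{24}\binom a2\binom k2\frac4{a^2}\le\frac1{12}\binom k2.$$

**Second inequality.** Put $q=1-1/a$ and $r=1-2/a$. Given $n\ge1$, two given classes contribute $(n-1)/2$ to $h$ on average. Hence

$$\mathbb Eh=\frac{a(a-1)}4\Big(\frac{2k}a-1+r^k\Big),\qquad\mathbb Em=k-a+aq^k.$$

Use these formulas to define $F_k=\mathbb Eh+\frac{2k-1}3\mathbb Em-\binom k2$ for all integers $k\ge0$, with $0^0=1$. Then $F_0=F_1=0$, and

$$3q^{-k}\big(F_{k+2}-2F_{k+1}+F_k\big)=3q\Big(1-\frac1{a-1}\Big)^k+\Big(1+\frac1{a-1}\Big)^k+\frac{2k+3}a-4.$$

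By Bernoulli's inequality, the right side is at least $\frac k{a-1}-\frac ka\ge0$. So $F_k$ is convex in $k$, and $F_k\ge0$. This proves (11). ∎

### C.4 Lower Bounds in Theorem 3

The first lower bound is Theorem 2 with $G=(N-1)/2$. We prove (3) by showing that a query can beat the claimed rate only when $m\ge2$, and that such queries contribute little.

**Step 1: a bound for each response.** We claim that

$$h+\frac{2k-1}3m\le\binom k2+\frac{m(m-1)}3.\tag{12}$$

Adding blocks of size one increases $h$ and preserves $m$, so assume $\sum_un_u=k$. With $m_u=n_u-1$, expanding gives

$$h+\frac{2k-1}3m-\binom k2=\sum_u\frac{m_u(m_u-1)}6+\sum_{u<v}\psi(n_u,n_v),$$

where

$$\psi(x,y)=\frac{2xy}{x+y}+\frac{xy}3-\frac{2(x+y)}3.$$

For positive integers $y$ we have $\psi(1,y)=-\frac{(y-1)(y-2)}{3(y+1)}\le0$. For $x,y\ge2$ we have

$$\psi(x,y)\le\frac{xy}3-\frac{x+y}6\le\frac23(x-1)(y-1),$$

the last step being equivalent to $(2x-3)(2y-3)\ge1$. So $\psi(n_u,n_v)\le\frac23m_um_v$ in all cases. Since $m(m-1)=\sum_um_u(m_u-1)+2\sum_{u<v}m_um_v$, (12) follows.

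**Step 2: weights on responses.** Put $\lambda=\ln\frac N{ek}>0$ and $z=\binom k2/N$. Give a response the weight

$$\omega=N^{-m}e^{\lambda m(m-1)/k}.$$

A response is determined by a spanning forest of its blocks, which has $m$ edges. So a query has at most $\binom k2^m/m!$ responses with a given $m$. Their total weight, over all $m$, is at most

$$\sum_{m=0}^{k-1}\frac{z^m}{m!}e^{\lambda m(m-1)/k}.$$

The terms with $\lambda(m-1)\le k$ sum to at most $e^{ez}$. The other terms have $m\ge2$ and $k/\lambda<m\le k$. On that interval $e^{\lambda m/k}/m$ is increasing. Using $m!\ge(m/e)^{m-1}$, each such term is at most

$$z\Big(\frac{ez}me^{\lambda m/k}\Big)^{m-1}\le z\Big(\frac{ez\,e^\lambda}k\Big)^{m-1}\le z\,2^{-(m-1)}.$$

The total weight is therefore at most $e^{ez}+z\le e^{4z}$.

**Step 3: an entropy bound.** We may assume that no query contains two samples already linked by matches, since one can be dropped without losing information. Each query then reduces the number of linked sets by exactly $m$, so $\sum_Qm\le L$.

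Fix the random choices of the scheme. By Step 2, the numbers $\prod_Q(\omega e^{-4z})$ sum to at most $1$ over all complete transcripts. A complete transcript determines the partition, so it has probability at most $N!\,N^{-L}$. The entropy of the transcript is thus at least $L\ln N-\ln N!$, and Gibbs' inequality gives

$$L\ln N-\ln N!\le\mathbb E\sum_Q\Big[m\ln N-\frac\lambda km(m-1)+4z\Big].$$

Using $\sum_Qm\le L$ and averaging over the random choices, we obtain

$$\mathbb E\sum_Qm(m-1)\le\frac k\lambda\big(4z\,\mathbb E[T]+\ln N!\big).\tag{13}$$

**Step 4: conclusion.** Let $\tau=\frac{N-1}2+\frac{2k-1}3=\frac{3N+4k-5}6$. Sum (12) over the queries, and apply Lemma 2, (2) and (13). This gives

$$\tau L-O_{N,k}(1)\le\binom k2\Big(1+\frac{4k}{3\lambda N}\Big)\mathbb E[T].$$

Since $k<N/e$, we have $\tau\le(\frac12+\frac2{3e})N<\frac34N$. Hence

$$\binom k2R_k^*(\mathbf p^u)\ge\tau\Big(1-\frac{4k}{3\lambda N}\Big)\ge\tau-\frac k\lambda,$$

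which is (3). ∎
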